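# Mixing hides the best attack: How many queries it takes to evade a randomized classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many queries does it take to evade a classifier that answers at random?* Nelson et al. (2011) posed this question as an open problem. We answer it for defenses that draw a classifier from a mixture and add Gaussian noise to its input, against an attacker who pays for the Euclidean norm of its perturbation. Let $\kappa$ be the ratio between the largest affordable perturbation and the noise level. At fixed accuracy and in high dimension $d$, the logarithm of the optimal number of label queries is $\Theta(\kappa+\log d)$ for mixtures of linear classifiers. It is $\Theta(\kappa\sqrt k+\log d)$ when each classifier reads $k\le\kappa^2$ linear features, and $\Theta(\kappa^2\log d)$ for arbitrary classifiers. By comparison, polynomially many queries suffice for a single noisy linear classifier. These rates follow from one formula that is tight in dimension, rank, noise and accuracy together. The lower bounds hold for every adaptive attack, and a non-adaptive attack matches them.

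## 1. Introduction

An attacker who cannot inspect a classifier can still submit inputs and observe labels. *Near-optimal evasion* is the task of finding an almost cheapest undetected input in this way. Polynomially many queries suffice for linear classifiers (Lowd & Meek, 2005). Under $\ell_1$ cost, they also suffice whenever one of the two classes is convex (Nelson et al., 2012).

Randomization has long been proposed as a countermeasure (Biggio et al., 2008). Nelson et al. (2011) extended the evasion problem to randomized classifiers, with an objective that combines cost and detection probability, and asked how hard it becomes. The problem appears again in Joseph et al. (2019). We split it into two questions.

**Q1:** Can a mixture of easily evaded classifiers be provably hard to evade?

**A1:** Yes. In Section 4 we construct a mixture of linear classifiers that a cheap attack defeats 99% of the time. Nevertheless, finding any input that does better than a coin flip takes exponentially many queries. The construction resembles an idea of Pinot et al. (2020): a mixture of two classifiers can change the attacker's payoff on a chosen band and nowhere else, and this change can be weighed against the price of moving.

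**Q2:** What is the optimal number of queries?

**A2:** Sections 4 and 5 determine its logarithm up to an absolute constant factor. The optimal attack adds more noise than the defense uses, and then extrapolates back to the true noise level. The cost of this extrapolation depends on how many features each classifier reads, and not on how many classifiers are mixed.

## 2. Related Work

**Mixtures and games.** Pinot et al. (2020) show that mixtures outperform deterministic classifiers against a penalized attacker. Perdomo & Singer (2019) study the computation of attacks on mixtures. In both works the attacker knows the mixture. We keep the norm penalty of Pinot et al. and count the queries needed when the mixture is unknown.

**Query complexity of attacks.** Stevens & Lowd (2013) study deterministic combinations of linear classifiers. Vorobeychik & Li (2014) study the reverse engineering of certain randomization schemes. Qin et al. (2021) quantify how input noise slows particular black-box attacks. Głuch & Urbanke (2021) give lower bounds for all attacks on a classifier that is fixed after training. In their examples, the bounds are linear in the dimension or the training set size. To our knowledge, neither an exponential lower bound for noisy linear mixtures nor matching bounds for the families below were known.

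**Uniform recovery.** Dong & Ma (2023) show that infinite-width two-layer networks can hide spikes from samples on the sphere. Our attacker may query anywhere, so our spikes must be invisible from the whole space. Radial bumps built from ridge functions appear in Kainen et al. (2007) and Ongie et al. (2020). We need bumps with Gaussian decay and dimension-free total weight.

**Borrowed tools.** Obtaining linear estimators from duality and complex interpolation is familiar from population recovery (Polyanskiy et al., 2017). Step 2 of our lower bound uses the hidden direction construction of Diakonikolas et al. (2017) and the duality argument of Diakonikolas et al. (2021). We add a radial cutoff to handle freely chosen queries.

## 3. A query complexity point of view

### 3.1. Problem statement

**Notations.** The norm $\|\cdot\|$ is Euclidean. The vectors $Z,G$ and the scalar $\xi$ are standard Gaussian, and $\Phi$ is the distribution function of $\xi$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

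**The Defender.** A classifier is a Borel map $h:\mathbb R^d\to\{0,1\}$, where $1$ means "detected". It has *rank $k$* if $h(x)=g(Ax)$ for some function $g$ and some $k\times d$ matrix $A$. Linear classifiers, including the two constants, have rank $1$. Every classifier has rank $d$.

A *mixture* is a jointly measurable random classifier $h$, and its *mean* is $f(y)=\mathbb E\,h(y)$. Its members may use different matrices $A$. On a query $x$, the Defender draws fresh $h$ and $Z$ and reveals only $h(x+\sigma Z)$. The detection probability is
$$q(x)=\mathbb E f(x+\sigma Z).$$

**The Adversary.** The Adversary's preferred input is the origin, and we assume $q(0)\ge1/2$. It minimizes
$$J(x)=q(x)+\lambda\|x\| .$$
Up to normalization, this is both the objective of Nelson et al. (2011) and the norm-penalized objective of Pinot et al. (2020) without a hard radius constraint. Since $\min J\le1$, every minimizer has norm at most $1/\lambda$. This bound replaces the known undetected input that limits the search in the deterministic theory.

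### 3.2. Query complexity

By rescaling, $\sigma$ and $\lambda$ matter only through $\kappa=1/(\lambda\sigma)$. We therefore set $\sigma=1$ and $\lambda=1/\kappa$.

**Definition 1.** A point $x$ is *$\varepsilon$-optimal* if $J(x)\le(1+\varepsilon)\min J$. Let $Q=Q(d,k,\kappa,\varepsilon)$ be the least number of queries with which some attack returns an $\varepsilon$-optimal point with probability at least $2/3$, against every mixture of rank-$k$ classifiers with $q(0)\ge1/2$. Attacks know the four parameters. They may be adaptive, randomized and computationally unbounded.

Except in Theorem 1, we assume
$$d\ge2,\qquad 1\le k\le d,\qquad e^{-\kappa^2}\le\varepsilon\le\varepsilon_0,$$
where $\varepsilon_0$ is a small absolute constant. In particular, $\kappa$ exceeds a large absolute constant. Put $\ell=\log(1/\varepsilon)$ and $m=\min(d,k+\ell)$, and define
$$\Gamma_1=d\log\Big(1+\frac{\kappa\sqrt m}{d}\Big),\qquad \Gamma_2=\kappa^2\log\Big(1+\frac{\sqrt m}{\kappa}\Big),\qquad \Gamma=\min(\Gamma_1,\Gamma_2).$$

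All proofs are in the supplementary material.

## 4. Hiding an attack in a mixture

**Toy example.** Mix $\mathbf 1\{a\cdot y>t\}$ and $\mathbf 1\{a\cdot y<-t\}$ with equal weights. Outside the band $|a\cdot y|\le t$, an input that evades one classifier is detected by the other. The mean is therefore $1/2$ outside the band and $0$ inside it.

A band wide enough to survive the noise can be found by scanning a line. Averaging over random directions $a$ concentrates the weakness near one point, but leaves a tail of order $1/\|y\|$ that the Adversary can follow. We cancel this tail by adding wider bands with both signs.

**Lemma 1 (Cancelling the tail).** *For each $\beta\in(0,1/2]$ there is $K\ge1$ with the following property. Let $n,k\ge1$ be integers, let $b>0$ satisfy $k\le b^2\le n$, and let $A$ be a standard Gaussian $k\times n$ matrix. There is a signed measure $\nu$ on $(0,\infty)$, with total variation $\|\nu\|\le1+\beta e^{3(b^2-k)}$, such that*
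$$F(x)=\int\mathbb P\big(\|A(x+Z)\|^2\le t\big)\,d\nu(t),\qquad x\in\mathbb R^n,$$
*satisfies $0\le F\le1$, $F(0)\ge1-\beta$, and*
$$F(x)\le3\exp\Big(-\frac{b^2\|x\|^2}{32K^2n}\Big)\quad\text{whenever }\|x\|^2\ge8K^2n .$$

The pairing in the toy example turns signed weights into probabilities.

**Lemma 2 (Realization as a mixture).** *In Lemma 1, let $0\le\alpha\le1/\|\nu\|$ and $x_0\in\mathbb R^n$. Then $\frac12-\frac\alpha2F(x-x_0)$ is the detection probability of a mixture of rank-$k$ classifiers. For $k=1$, they can all be linear.*

**Theorem 1 (Mixing hides the best attack).** *For each $\beta\in(0,1/2]$ there is $C_\beta$ such that the following holds for all integers $n$ with $\log_2(3/\beta)\le n\le d$. There are mixtures of linear classifiers, indexed by a random parameter $v$, such that:*

1. *$q_v(0)\ge1/2$, and $q_v(x_v)\le2\beta$ at a point $x_v$ supported on $n$ coordinates with $\|x_v\|\le C_\beta n$.*
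2. *Any attack with $N$ queries returns a point with $q_v<1/2$ with probability at most $5(N+1/\beta)2^{-n}$.*

**Consequence 1.** (*No constant-factor evasion, for any $\ell_p$ cost*) Take $n=d$ and $\kappa\ge C_\beta d^{3/2}/\beta$. For every $\ell_p$ cost with $p\ge1$, the optimal objective is at most $3\beta$. With $2^{o(d)}$ queries, the Adversary's objective is at least $1/2$ with probability tending to one. Mixing is essential here: a single noisy linear classifier needs only $O(d\kappa^4/\varepsilon^2)$ queries under Euclidean cost (Additional Result 1).

Tuning this construction, and adding a second one for large ranks, gives the general bound.

**Theorem 2 (Lower bound).** *We have $Q\ge c\max\{d,\ 1/\varepsilon,\ e^{c\Gamma}\}$. For $k=1$, this holds even for mixtures of linear classifiers.*

## 5. How to build the optimal attack

Write $P_\tau f(x)=\mathbb Ef(x+\sqrt\tau Z)$, so that $q=P_1f$. By adding its own noise, the Adversary can sample at any level $\tau>1$. Reweighting these samples estimates $P_\tau f$ on a whole ball at once. A large $\tau$ makes the reweighting cheap, but blurs the point being sought. The next lemma removes the blur. Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I_k)$.

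**Lemma 3 (Extrapolating the noise level).** *Let $\eta\in(0,1)$ and $\Delta>0$. There are finitely many levels $\tau_i\ge1+\Delta$ and real weights $c_i$ such that*
$$\Big\|\gamma_1-\sum_ic_i\gamma_{\tau_i}\Big\|_{L^1(\mathbb R^k)}\le\eta,\qquad\sum_i|c_i|\le M,$$
*where one may take:*

1. *$\log M=\pi(1+\Delta)\big(k+\log(2/\eta)\big)$, for any $\Delta$;*
2. *$\log M=5\big(2k\Delta^2+\log(2/\eta)\big)$, if $\Delta\le1/4$.*

Every rank-$k$ classifier can be written as $g(Ax)$ with $A$ having orthonormal rows. The same weights therefore work for every member of the mixture, and averaging gives
$$\sup_x\Big|q(x)-\sum_ic_iP_{\tau_i}f(x)\Big|\le\eta. \tag{1}$$

> **Algorithm 1: Evasion by noise extrapolation** (parameters are set in the proof)
>
> 1. For each $r\in\{\kappa,\kappa/2,\kappa/4,\dots\}$ with $r\ge1$, cover $\{\|x\|\le r\}$ with balls.
> 2. For each ball, with center $x_0$, repeatedly draw $i$ with probability proportional to $|c_i|$ and query $x_0+\sqrt{\tau_i-1}\,G$.
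> 3. Reweight the answers and use median-of-means to obtain an estimate $\hat q$ on that ball.
> 4. Return an approximate minimizer of $\hat q(x)+\|x\|/\kappa$ over $\|x\|\le\kappa$.

**Theorem 3 (Optimal query complexity).** *Algorithm 1 is non-adaptive and shows that $Q\le d\,\varepsilon^{-C}e^{C\Gamma}$. Together with Theorem 2, this gives*
$$\log Q=\Theta\big(\Gamma+\log(d/\varepsilon)\big).$$

For fixed $\varepsilon$, the formula specializes as follows.

| Members of the mixture | Dimension | $\log Q$ |
|---|---|---|
| Linear | $d\ge\kappa$ | $\Theta(\kappa+\log d)$ |
| Rank $k\le\kappa^2$ | $d\ge\kappa\sqrt k$ | $\Theta(\kappa\sqrt k+\log d)$ |
| Arbitrary | $d\ge\kappa^4$ | $\Theta(\kappa^2\log d)$ |

The last row also holds for a single arbitrary classifier with input noise (Additional Result 2).

**Consequence 2.** (*When polynomial evasion is possible*) Fix $\varepsilon$ and let $\kappa$ depend on $d$. Mixtures of linear classifiers can be evaded with $\mathrm{poly}(d)$ queries if and only if $\kappa=O(\log d)$. For arbitrary classifiers, the condition is $\kappa=O(1)$.

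## 6. Discussion & Conclusion

Randomization can make near-optimal evasion exponentially harder, even when every classifier involved is linear. For Gaussian noise and Euclidean cost, $\Gamma$ determines how much harder.

**Scope of the bounds.** Our bounds match up to constants in the exponent, which we have not optimized. They count queries, and the final minimization in Algorithm 1 may take exponential time. Tight rates for other costs and noise distributions remain open.

**From hardness to defense.** The lower bounds are worst-case statements about finding the best attack. They do not show that a given accurate classifier can be protected without losing accuracy. The hard linear mixtures also have infinite support, although a draw needs only a Gaussian vector and a scalar threshold. We do not determine the dependence on the number of members of a finite mixture.

---

# Supplementary Material

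## Omitted proofs and additional results

**Preliminary facts.** Let $\mathrm{He}_j$ be the Hermite polynomials, normalized by $\mathbb E\,\mathrm{He}_j(\xi)^2=j!$. For $|f|\le1$, a unit vector $e$ and $\tau\ge1$, differentiating the Gaussian density gives
$$\frac{d^j}{dt^j}P_\tau f(x+te)=\tau^{-j/2}\,\mathbb E\big[f(x+te+\sqrt\tau Z)\,\mathrm{He}_j(e\cdot Z)\big]. \tag{2}$$
This derivative is at most $\sqrt{j!}$ in absolute value. When $0\le f\le1$, the case $j=1$ shows that $q$ is Lipschitz with constant $\mathbb E\xi_+<0.4$.

For $v$ uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and any $y\in\mathbb R^n$,
$$\mathbb P(\|v-y\|\le t)\le t^{n-1}. \tag{3}$$
Indeed, this part of the sphere lies on the boundary of a convex subset of a ball of radius $t$, and surface area is monotone on convex bodies.

Finally, since $\min J\le1$, every $\varepsilon$-optimal point satisfies $J(x)\le\min J+\varepsilon$.

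### A. The hard mixtures

**Proof of Lemma 1.** Set
$$t_0=3nk/\beta,\qquad s=Kb\sqrt n,\qquad\theta=b/(K\sqrt n).$$
Then $\theta\le1$, $s\theta=b^2$ and $s/\theta=K^2n$.

*The measure.* Let $\psi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Put $\varphi(z)=\cosh(b^2z)\psi(z)$. Both $|\varphi|$ and $|\varphi'|$ are at most $e^{3b^2}$. Write $\varphi(z)=\int e^{izp}w(p)\,dp$, with $w$ real and even. Cauchy–Schwarz with weight $1+p^2$, followed by Plancherel's identity, gives
$$\|w\|_1\le\big((\|\varphi\|_2^2+\|\varphi'\|_2^2)/2\big)^{1/2}\le2e^{3b^2}.$$
Define
$$t_p=t_0+s^2+p^2/\theta^2,\qquad\nu=\delta_{t_0}-\int(t_0/t_p)^{k/2}\,\delta_{t_p}\,w(p)\,dp .$$
Since $t_0/t_p\le3/(\beta K^2)$,
$$\|\nu\|\le1+2\Big(\frac{3e^6}{\beta K^2}\Big)^{k/2}e^{3(b^2-k)}.$$
The claimed bound follows once $K^2\ge12e^6/\beta^3$.

*An exact formula.* For $u\ge0$, let
$$H(u)=1-\int e^{-(t_p-t_0)u/2}w(p)\,dp.$$
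Use $e^{-p^2u/(2\theta^2)}=\mathbb Ee^{ip\sqrt u\xi/\theta}$, then the evenness of $\psi$, and then a shift of the Gaussian mean. This gives
$$1-H(u)=e^{-s^2u/2}\,\mathbb E\big[\cosh(s\sqrt u\,\xi)\,\psi(\sqrt u\,\xi/\theta)\big]=\mathbb E\,\psi\Big(\frac{su+\sqrt u\,\xi}{\theta}\Big). \tag{4}$$
In particular, $0\le H\le1$.

Let $W\sim\chi_k^2$, with density $\omega_kz^{k/2-1}e^{-z/2}$. The variable $\|Ay\|^2$ has the law of $W\|y\|^2$, so
$$\mathbb P(\|Ay\|^2\le t)=\omega_kt^{k/2}\int_0^{1/\|y\|^2}u^{k/2-1}e^{-tu/2}\,du .$$
Integrating against $\nu$ yields
$$F^\circ(y):=\int\mathbb P(\|Ay\|^2\le t)\,d\nu(t)=\mathbb E\big[H(W/t_0)\,\mathbf 1\{W\|y\|^2\le t_0\}\big]. \tag{5}$$
Hence $F(x)=\mathbb EF^\circ(x+Z)$ lies in $[0,1]$.

*Height.* Take $W$ independent of $Z$. Markov's inequality gives $\mathbb P(W\|Z\|^2>t_0)\le\beta/3$. With $\zeta=\beta^2/(9e)$, the Chernoff bound gives $\mathbb P(W\le\zeta k)\le(e\zeta)^{k/2}\le\beta/3$.

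If $W>\zeta k$, then $u=W/t_0\ge\zeta'/n$, where $\zeta'=\zeta\beta/3$. Thus $su\ge K^2\zeta'\theta$ and $s\sqrt u\ge K\sqrt{\zeta'}$. For $K$ large in terms of $\beta$, we have $su\ge4\theta$, and (4) gives
$$H(u)\ge\mathbb P(\xi\ge-s\sqrt u/2)\ge1-\beta/3.$$
By (5), $F(0)\ge1-\beta$.

*Decay.* If $\|y\|^2\ge2K^2n$ and $u\le1/\|y\|^2$, then $su\le\theta/2$. By (4),
$$H(u)\le\mathbb P(\sqrt u\,|\xi|\ge\theta/2)\le2e^{-\theta^2\|y\|^2/8}.$$
By (5), the same bound holds for $F^\circ(y)$. Moreover, $\|x+Z\|\ge\|x\|/2$ except with probability at most $e^{-\|x\|^2/8}$. For $\|x\|^2\ge8K^2n$, we conclude that $F(x)\le3e^{-\theta^2\|x\|^2/32}$. ∎

**Proof of Lemma 2.** With probability $1-\alpha\|\nu\|$, choose one of the two constant classifiers uniformly. Otherwise draw $A$ and $t\sim|\nu|/\|\nu\|$, and let $S=\{y:\|A(y-x_0)\|^2\le t\}$.

- If $\nu$ has positive sign at $t$, choose uniformly between $\mathbf 1_{S^c}$ and $0$. Their mean is $\frac12-\frac12\mathbf 1_S$.
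- If $\nu$ has negative sign at $t$, choose uniformly between $\mathbf 1_S$ and $1$. Their mean is $\frac12+\frac12\mathbf 1_S$.

Averaging and adding the noise gives the claim. For $k=1$, replace the first pair by $\mathbf 1\{A(y-x_0)>\sqrt t\}$ and $\mathbf 1\{A(y-x_0)<-\sqrt t\}$, and the second pair by the complements of these two. The means are unchanged. ∎

### B. Lower bounds

**Lemma 4.** *Let $q_0$ and $q_v=q_0-\alpha F_v$ be detection probabilities, with $v$ random and $\alpha>0$. Suppose $\sup_x\mathbb E_v|F_v(x)|\le\delta$. For every $t>0$, the output $\hat x$ of any $N$-query attack on $q_v$ satisfies*
$$\mathbb P(F_v(\hat x)\ge t)\le N\alpha\delta+\delta/t.$$

*Proof.* Run the attack on $q_0$ and on $q_v$ with the same internal randomness. In both runs, answer the $j$-th query by comparing its detection probability with the same uniform variable $U_j$. The queries $x_j$ and the output of the run on $q_0$ are independent of $v$. The runs differ only if some $U_j$ falls between $q_0(x_j)$ and $q_v(x_j)$, which has probability at most $N\alpha\delta$. Apply Markov's inequality to $|F_v|$ at the output of the run on $q_0$. ∎

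Below, $\bar x$ denotes the first $n$ coordinates of $x$, and we identify $\mathbb R^n$ with the corresponding subspace of $\mathbb R^d$.

**Proof of Theorem 1.** Apply Lemma 1 with $k=b=1$. Put $r_0=6Kn$, so that $F(x)\le3\cdot2^{-n}$ for $\|x\|\ge r_0$. Let $v$ be uniform on the unit sphere of $\mathbb R^n$, and set $x_v=2r_0v$ and $F_v(x)=F(\bar x-x_v)$. By (3), $\sup_x\mathbb E_vF_v(x)\le5\cdot2^{-n}$.

Give weight $\beta$ to the constant classifier $1$. Give the remaining weight to the mixture of Lemma 2 with $\alpha=1/(1+\beta)$. Then
$$q_v=\frac{1+\beta}2-\frac{1-\beta}{2(1+\beta)}F_v .$$
The bound $F(0)\ge1-\beta$ gives $q_v(x_v)\le2\beta$. The inequality $q_v(x)<1/2$ requires $F_v(x)>\beta$. This fails at the origin, because $3\cdot2^{-n}\le\beta$. Lemma 4 with $t=\beta$ gives the second claim. ∎

**Proof of Theorem 2.** We choose the small constants $c_1,c_2$ below first, and then choose $\varepsilon_0$ small enough.

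**Step 1: $Q\ge c/\varepsilon$ always, and $Q\ge ce^{c\Gamma_1}$ when $m\le2\kappa^2$.** Set
$$m'=\min(m,c_1^2\kappa^2),\quad k'=\min(k,\lfloor m'\rfloor),\quad b^2=k'+\frac{m'-k'}6,\quad n=\min\big(d,\lceil c_1\kappa\sqrt{m'}\rceil\big).$$
Then $2\le m'\le n\le2c_1^2\kappa^2$, $m'/6\le b^2\le m'$, and $m'-k'\le\ell$. Apply Lemma 1 with $\beta=1/2$ and rank $k'$. It gives $F(0)\ge1/2$ and $\|\nu\|\le2\varepsilon^{-1/2}$, with $K$ an absolute constant.

We first build a mixture whose best attacks fill a sphere. For a standard Gaussian $a\in\mathbb R^n$, let
$$q_0(x)=\tfrac14+\tfrac12\,\mathbb P\big(a\cdot(\bar x+Z)\le\kappa/1000\big),$$
and let $J_0$ be the corresponding objective.

- If $\|x\|\le10^{-4}\kappa$, then $\mathbb E(a\cdot(\bar x+Z))^2=\|\bar x\|^2+n\le2\cdot10^{-8}\kappa^2$. Chebyshev's inequality gives $q_0(x)\ge0.74$.
- If $x\in\mathbb R^n$ has norm $\kappa/10$, then $\|x+Z\|\ge\kappa/20$ except with probability at most $e^{-\kappa^2/800}$. Hence $J_0(x)\le\frac14+\frac12\big(\Phi(1/50)+e^{-\kappa^2/800}\big)+0.1\le0.61$.

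Projection onto $\mathbb R^n$ does not increase $J_0$, and $J_0$ is radial on $\mathbb R^n$. So $J_0$ attains its minimum on a whole sphere of $\mathbb R^n$, of radius $r_*\ge10^{-4}\kappa$.

For $v$ uniform on the unit sphere of $\mathbb R^n$, define
$$F_v(x)=F(\bar x-r_*v),\qquad q_v=q_0-4\varepsilon F_v.$$
To realize $q_v$, give weight $1/2$ to the classifiers $\mathbf 1\{a\cdot\bar y\le\kappa/1000\}$, and weight $1/2$ to the mixture of Lemma 2 with $\alpha=16\varepsilon\le1/\|\nu\|$. All members have rank $k$, and they are linear if $k=1$. Also $q_v(0)\ge0.7$.

Since $\min J_v\le\min J_0-2\varepsilon$, an $\varepsilon$-optimal point has $J_v\le\min J_0-\varepsilon$. It must therefore satisfy $F_v\ge1/4$.

Let $\rho=\kappa\sqrt{m'}/n\ge1/(2c_1)$ and $r_0=\kappa/\sqrt\rho$. Then $r_0^2=n\kappa/\sqrt{m'}\ge n/c_1\ge8K^2n$. For $c_1$ small, (3) and Lemma 1 give
$$\sup_x\mathbb E_vF_v(x)\le\Big(\frac{10^4}{\sqrt\rho}\Big)^{n-1}+3\exp\Big(-\frac{n\rho}{192K^2}\Big)\le4\rho^{-n/8}=:\delta\le\frac1{12}.$$
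Lemma 4 implies $2/3\le4\varepsilon Q\delta+4\delta$. Hence
$$Q\ge\frac{\rho^{n/8}}{48\varepsilon}.$$

If $n=d$, then $\log\rho\ge\frac12\log(1+\rho)$. Otherwise $n\ge c_1\kappa\sqrt{m'}$. In both cases,
$$n\log\rho\ge c\,d\log(1+\kappa\sqrt{m'}/d).$$
When $m\le2\kappa^2$ we have $m'\ge c_1^2m/2$, so the right side is at least $c\Gamma_1$ by concavity. This covers $k=1$, since $1+\ell\le2\kappa^2$.

**Step 2: $Q\ge e^{c\Gamma_2}$ when $m>2\kappa^2$.** Here $k\ge m-\ell\ge m/2>\kappa^2$. All classifiers in this step depend only on the first $k$ coordinates, so we work in $\mathbb R^k$. Put $R=\kappa/100$, $D=\lfloor c_2\kappa^2\rfloor$ and $I=[R-3,\infty)$.

Let $p$ be a polynomial of degree less than $D$, and take norms under the standard Gaussian law. Gaussian hypercontractivity states that $\|p\|_4\le3^{D/2}\|p\|_2$. With Hölder's inequality, it gives $\|p\|_2\le3^D\|p\|_1$. Therefore, for $c_2$ small,
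$$\mathbb E\big[|p(\xi)|\mathbf 1_I(\xi)\big]\le e^{-(R-3)^2/4}\,3^D\|p\|_1\le\tfrac12\|p\|_1.$$
On these polynomials, the functional $p\mapsto-\mathbb E[p\mathbf 1_I]$ thus has norm at most $1$ with respect to Gaussian $L^1(I^c)$. By Hahn–Banach, it is represented by a function on $I^c$ bounded by $1$. Extend that function by $1$ on $I$. We obtain $g:\mathbb R\to[-1,1]$ orthogonal to every polynomial of degree less than $D$.

Let $\tilde g(t)=\mathbb Eg(t+\xi)$. By (2) and Taylor's theorem, $|\tilde g(t)|\le|t|^D/\sqrt{D!}$. Also $\tilde g(R)\ge1-2\Phi(-3)\ge0.99$.

For a uniform unit vector $v\in\mathbb R^k$, write $y_\perp=y-(v\cdot y)v$, and set
$$f_v(y)=g(v\cdot y)\,\mathbf 1\{\|y_\perp\|^2\le k+5\sqrt k\}.$$
With $U$ uniform on $[0,1]$, the rank-$k$ mixture $\mathbf 1\{U\le\frac34-\frac14f_v\}$ has detection probability $q_v=\frac34-\frac14F_v$, where
$$F_v(x)=\tilde g(v\cdot x)\,S(\|x_\perp\|),\qquad S(\|x_\perp\|)=\mathbb P\big(\|x_\perp+Z_\perp\|^2\le k+5\sqrt k\big).$$
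We have $q_v(0)=3/4$, and Chebyshev's inequality gives $S(0)\ge0.92$. Thus $J_v(Rv)\le0.535$, and every $\varepsilon$-optimal point has $F_v\ge0.8$.

We now bound $\mathbb E_v|F_v(x)|$. Put $\Lambda=k/D\ge1/c_2$ and $r_1^2=k^{3/4}D^{1/4}\le k$.

*Case $\|x\|\le2r_1$.* The moment bound $\mathbb Ev_1^{2D}\le(2D-1)!!/k^D\le2^DD!/k^D$ gives
$$\mathbb E_v|F_v(x)|\le(2\|x\|^2/k)^{D/2}\le(8\Lambda^{-1/4})^{D/2}.$$

*Case $\|x\|>2r_1$.* If $\|x_\perp\|\le\|x\|/2$, then $v$ is within distance $1/2$ of one of the points $\pm\frac{\sqrt3}2x/\|x\|$. By (3), this has probability at most $2^{2-k}$. Otherwise $|F_v(x)|\le S(r_1)$, because the Gaussian measure of a ball decreases as its center moves away from the origin.

To bound $S(r_1)$, let $Y$ be noncentral chi-square with $k-1$ degrees of freedom and noncentrality $r_1^2$. For $t\ge0$,
$$\mathbb Ee^{-tY}=(1+2t)^{-(k-1)/2}e^{-tr_1^2/(1+2t)}\le e^{-t\mathbb EY+3kt^2}.$$
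Since $k$ is large, $\mathbb EY-(k+5\sqrt k)\ge r_1^2/2$. The Chernoff bound gives $S(r_1)\le e^{-r_1^4/(48k)}$. Hence
$$\mathbb E_v|F_v(x)|\le2^{2-D\Lambda}+e^{-D\sqrt\Lambda/48}.$$

For $c_2$ small, both cases are bounded by $\delta=\Lambda^{-D/16}\le1/4$. Lemma 4 gives $2/3\le Q\delta/4+\delta/0.8$, so $Q\ge1/\delta$. Finally, $\Lambda\ge m/(2c_2\kappa^2)\ge1+\sqrt m/\kappa$, and therefore $D\log\Lambda\ge c\Gamma_2$.

**Step 3: $Q\ge d-1$.** Use the single classifier $\mathbf 1\{v\cdot y\le\kappa/2\}$, with $v$ uniform on the unit sphere of $\mathbb R^d$. Then $J_v(0.6\kappa v)\le0.7$. An $\varepsilon$-optimal $x$ thus has $q_v(x)\le0.8$, which forces $v\cdot x\ge\kappa/2-1\ge\kappa/4$.

Comparing $x$ with $(v\cdot x)v$ gives $\|x\|-v\cdot x\le\varepsilon\kappa$. Consequently $\|v-x/\|x\|\|^2\le8\varepsilon\le1/4$. Once its internal randomness is fixed, an attack with $Q$ queries has at most $2^Q$ possible outputs. By (3), $2/3\le2^Q2^{-(d-1)}$, so the integer $Q$ is at least $d-1$. ∎

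### C. Upper bound

**Proof of Lemma 3.** For a real function $g$ with $\|g\|_\infty\le1$, let
$$U(\tau)=\int g\,\gamma_\tau,\qquad\delta=\sup_{\tau\ge1+\Delta}|U(\tau)|\le1.$$
The admissible combinations form a convex set. By Hahn–Banach, its $L^1$ distance to $\gamma_1$ equals $\sup_g\,(U(1)-M\delta)$.

It suffices to prove an inequality $|U(1)|\le B\delta^\omega$ with $(2B/\eta)^{1/\omega}\le M$. Indeed, $U(1)>\eta/2$ then implies $M\delta\ge1\ge U(1)$, so the distance is at most $\eta/2$.

The function $U$ extends holomorphically to $\operatorname{Re}\tau>0$, and there
$$|U(\tau)|\le\int|\gamma_\tau|=\big(|\tau|/\operatorname{Re}\tau\big)^{k/2}.$$
We apply Hadamard's three-lines theorem on the strip $0\le\operatorname{Re}z\le\pi/2$. On this strip $\operatorname{Re}\sin z\ge0$, and on its right edge $\sin z\in[1,\infty)$.

1. Let $\tau(z)=\frac12+(\Delta+\frac12)\sin z$. The function $U(\tau(z))(2\tau(z))^{-k/2}$ has modulus at most $1$ on the strip and at most $\delta$ on the right edge. We have $\tau(z_0)=1$ at $z_0=\arcsin\frac1{2\Delta+1}$. Hence $|U(1)|\le2^{k/2}\delta^{2z_0/\pi}\le e^k\delta^{1/(\pi(1+\Delta))}$.

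2. Let $\tau(z)=1+2\Delta\frac{3\sin z-1}{3\sin z+1}$. Then $|\tau-1|\le2\Delta$ on the strip, so $|U(\tau)|\le(1-4\Delta^2)^{-k/4}\le e^{2k\Delta^2}$. On the right edge, $\tau$ is real and at least $1+\Delta$. We have $\tau(z_0)=1$ at $z_0=\arcsin\frac13$, and $2z_0/\pi\ge1/5$. Hence $|U(1)|\le e^{2k\Delta^2}\delta^{1/5}$. ∎

**Proof of Theorem 3.**

**Step 1: estimates from one query.** Fix a ball with center $x_0$ and radius $r'$, and take weights from Lemma 3. Let $M_0=\sum_i|c_i|$ and $s_i=\sqrt{\tau_i-1}\ge\sqrt\Delta$. Draw $i$ with probability $|c_i|/M_0$, query $x_0+s_iG$, and call the answer $Y$. For $x=x_0+te$, with $\|e\|=1$ and $0\le t\le r'$, set
$$T(x)=M_0\operatorname{sgn}(c_i)\,Y\exp\Big(\frac{t\,e\cdot G}{s_i}-\frac{t^2}{2s_i^2}\Big).$$
Since $P_{\tau_i}f(x)=\mathbb Eq(x+s_iG)$, a Gaussian change of measure gives $\mathbb ET(x)=\sum_ic_iP_{\tau_i}f(x)$. By (1),
$$|\mathbb ET(x)-q(x)|\le\eta,\qquad\mathbb ET(x)^2\le M^2e^{r'^2/\Delta}. \tag{6}$$

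For $\Delta\le1/4$ we also use a truncated estimate $T_D$, in which the exponential is replaced by
$$\sum_{j<D}\frac{(t/s_i)^j}{j!}\,\mathrm{He}_j(e\cdot G).$$
Its mean is the Taylor polynomial of degree $D-1$ of $t\mapsto\mathbb ET(x_0+te)$. By (2), truncation adds a bias of at most $Mr'^D/\sqrt{D!}$. Choose $D=\lceil21r'^2+\log(M/\eta)\rceil$. Stirling's bound then shows that this extra bias is at most $M\exp(-D)\le\eta$. By orthogonality of the Hermite polynomials,
$$|\mathbb ET_D(x)-q(x)|\le2\eta,\qquad\mathbb ET_D(x)^2\le M^2\sum_{j<D}\frac{(r'^2/\Delta)^j}{j!}\le M^2\Delta^{-D}\exp(r'^2). \tag{7}$$

**Step 2: uniform estimates on a ball.** Let $V$ be the second moment bound in (6) or (7). The ball has an $\eta$-net with at most $(1+2r'/\eta)^d$ points. The query distribution does not depend on $x$, so the same queries serve every point of the net.

By the Chebyshev and Hoeffding inequalities, the median of $\lceil8\log(1/\zeta)\rceil$ independent means of $\lceil4V/\eta^2\rceil$ samples is within $\eta$ of the expectation, except with probability $\zeta$. Apply this at each net point, take a union bound, and extend by nearest neighbors. Since $q$ is $1$-Lipschitz,
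$$CV\eta^{-2}\big(d\log(2+2r'/\eta)+\log(1/\zeta)\big) \tag{8}$$
queries estimate $q$ within $4\eta$ on the whole ball, with probability at least $1-\zeta$.

**Step 3: from estimates to an attack.** We have $J(x)\ge\max(1,\|x\|)/\kappa$ everywhere, because $q(x)\ge0.1\ge1/\kappa$ when $\|x\|\le1$.

At scale $r$ of Algorithm 1, take $\eta=\varepsilon r/(32\kappa)$. For $\|x\|\le\kappa$, define $\hat q(x)$ using the smallest scale $r\ge\|x\|$. This scale satisfies $r\le2\max(1,\|x\|)$. When all estimates succeed,
$$|\hat q(x)-q(x)|\le4\eta\le\varepsilon J(x)/4.$$
Let $\hat x$ minimize the estimated objective up to an additive error $\varepsilon/(8\kappa)$. Then
$$J(\hat x)\le\frac{1+3\varepsilon/8}{1-\varepsilon/4}\min J\le(1+\varepsilon)\min J.$$

**Step 4: counting queries.** We show that, at every scale, the number of balls and $V$ are both at most $e^{C(\Gamma+\ell)}$.

*Case $m\le2\kappa^2$.* Let
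$$n=\min(d,\kappa\sqrt m),\qquad r'=\frac{rn}{\kappa\sqrt m},\qquad L=k+\log(2/\eta)=k+\ell+\log(64\kappa/r).$$
If $n=\kappa\sqrt m$, one ball of radius $r'$ suffices. Otherwise $(1+2\kappa\sqrt m/d)^d\le e^{2\Gamma_1}$ balls suffice. Use part 1 of Lemma 3 with $\Delta=r'/\sqrt L$. By (6),
$$\log V\le2\pi L+(2\pi+1)\,r'\sqrt L .$$
We have $k\le m\le2n$, so $L\le2n+\ell+\log(64\kappa)$. The function $u\sqrt{\log(64/u)}$ is bounded on $(0,1]$, so
$$r'\sqrt L\le Cn\sqrt{(k+\ell)/m}.$$
If $m=k+\ell$, this is $Cn$. If $m=d$, then $m\ge n$, and it is at most $C\sqrt{n(k+\ell)}\le C(n+\ell)$.

Finally, $\Gamma_1\ge n\log2$, $\Gamma_1\ge\log(1+\kappa)$, and $\Gamma_1\le\kappa\sqrt m\le2\Gamma_2$. Thus $\log V\le C(\Gamma+\ell)$.

*Case $m>2\kappa^2$.* Now $\kappa^2<k\le m$. Use one ball, with $r'=r$, and part 2 of Lemma 3 with $\Delta=\kappa/(4\sqrt k)$. Since $\ell\le\kappa^2$, both $\log M$ and $D$ are at most $C\kappa^2$. By (7),
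$$\log V\le C\kappa^2\log(4\sqrt k/\kappa)\le C\Gamma_2.$$
Since $d\ge m\ge\kappa\sqrt m$, we also have $\Gamma_2\le\kappa\sqrt m\le\Gamma_1/\log2$. Thus $\log V\le C\Gamma$.

In both cases $\log\kappa\le C\Gamma$ and $1/\eta\le32\kappa/\varepsilon$, and there are at most $1+\log_2\kappa$ scales. Take $1/\zeta$ to be three times the total number of balls. Summing (8) gives at most $d\,\varepsilon^{-C}e^{C\Gamma}$ queries, with success probability at least $2/3$. ∎

### D. Single classifiers

**Additional Result 1.** *A single linear classifier with input noise can be evaded $\varepsilon$-optimally with $O(d\kappa^4/\varepsilon^2)$ queries.*

*Proof.* Write $q(x)=\Phi(t-a\cdot x)$, with $\|a\|=1$ and $t\in[0,\infty]$. For $s=\sqrt{1+\kappa^2}$, Gaussian integration gives
$$\mathbb Eq(\kappa G)=\Phi(t/s),\qquad\mathbb E[G\,q(\kappa G)]=-(\kappa/s)\,\Phi'(t/s)\,a .$$
With $O(d/\eta^2)$ queries, estimate both quantities within Euclidean error $\eta=c\varepsilon/\kappa^2$, with probability at least $2/3$. The first estimate establishes either $t\ge3\kappa$ or $t\le4\kappa$.

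If $t\ge3\kappa$, then $\min J\ge1-e^{-2\kappa^2}$, so the origin is $\varepsilon$-optimal. If $t\le4\kappa$, the estimates determine $t$ within $C\kappa\eta$ and $a$ within $C\eta$. They therefore determine $q$ within $\varepsilon/(4\kappa)$ on $\{\|x\|\le\kappa\}$. Conclude as in Step 3 of the proof of Theorem 3. ∎

**Additional Result 2.** *For $k=d$, Theorem 2 holds even when the mixture consists of a single classifier.*

*Proof.* Let $f$ be the mean of one of the hard mixtures. Partition $\mathbb R^d$ into cubes of side $\rho$. In each cube, let $h$ be the indicator of a slab whose volume equals the integral of $f$ over that cube. Then $h-f$ has mean zero on each cube. Poincaré's inequality, applied to the Gaussian density on each cube, gives
$$\sup_x|P_1h(x)-P_1f(x)|\le C_d\,\rho,$$
where $C_d$ depends only on $d$.

Every hard instance in Theorem 2 has $q(0)\ge0.7$ and $\min J\le0.7$. For small $\rho$, the classifier $h$ is therefore admissible, and any point that is $\varepsilon$-optimal for $h$ is within additive error $\varepsilon$ of optimal for $f$. The proof of Theorem 2 uses only this additive guarantee. Replacing $f$ by $h$ changes the law of an $N$-query run by at most $NC_d\rho$ in total variation. Letting $\rho\to0$ proves the claim. ∎
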